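# On the Minimax Risk of Community Detection in Random Hypergraphs of Unbounded and Mixed Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study community detection in the homogeneous hypergraph stochastic block model with $K$ approximately equal-sized communities. For hyperedges of a fixed order, the minimax mis-match ratio is known to be $\exp(-(1+o(1))E)$ when the signal is strong enough, where $E$ is the exponent for testing one node given all other labels. We characterize the minimax exponent when hyperedges of all orders up to $D=o(n/K)$ are observed together. In general it is not $E$. It is the first fixed point of an explicit curve $J(t)$, obtained by splitting $E$ over the levels of the Johnson scheme and weighting level $k$ by $\min\{1,e^t/k\}$. The exponent can jump from order $\log n$ to a power of $n$, and exact recovery can fail although $E$ is polynomially large. For 3-uniform hypergraphs our signal condition and exponent reduce to those of Lin, Chien and Wang. When connection probabilities of the same order are comparable, the signal condition is necessary for consistency up to an arbitrarily slowly diverging factor. We also obtain the sharp threshold for exact recovery.

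## I. INTRODUCTION

In community detection, $n$ nodes carry hidden labels $\sigma:[n]\to[K]$, which are to be inferred from random interactions among the nodes. The standard model for pairwise interactions is the stochastic block model (SBM) [1]. Its limits have been studied under a Bayesian criterion, which gives thresholds for exact recovery [2], and under a minimax criterion, for which Zhang and Zhou [3] found the exponent of the mis-match ratio.

Lin, Chien and Wang [4] carried the minimax theory over to 3-uniform hypergraphs. Let $n'=\lfloor n/K\rfloor$, and let $p,q,r$ be the probabilities of a hyperedge that meets one, two or three communities. Their main theorem states that the minimax risk is $\exp(-(1+o(1))E)$ if $E/\log K\to\infty$, where
$$E=(1+o(1))\Big(\tfrac12(n')^2I(p,q)+(K-2)(n')^2I(q,r)\Big)$$
and $I$ is the Rényi divergence of order $\frac12$. They asked for extensions to higher and to mixed orders. In [5] they treated every fixed order $d$ with a polynomial-time algorithm, assuming $E/(K^d\log K)\to\infty$ and regularity conditions on the probabilities. Remark 4.1 of [5] raises the question of an order that scales with $n$.

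For bounded orders and fixed $K$, exact recovery thresholds are now known for uniform [6], [7] and non-uniform [8] models. Wang [9] found the optimal mis-match exponent for two communities and finitely many orders. In each of these results the answer is given by a test on a single node. Ghoshdastidar and Dukkipati [10] give consistency guarantees for spectral methods on non-uniform hypergraphs. For growing order, the closest result we know is that of Ahn, Lee and Suh [11], who determine up to constants the number of noisy parity measurements needed to recover two communities exactly.

In this paper we allow any mixture of orders up to $D=o(n/K)$, a growing $K$, and a general dependence of the probabilities on the community pattern of a hyperedge. The single-node test then no longer gives the answer. The information in the hypergraph splits into *levels*, and level $k$ counts fully only after the error rate has fallen below $1/k$. This leads to a fixed-point equation for the exponent. A similar effect is familiar from LT codes [12], where checks of high degree become useful only late in decoding.

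The upper bound follows the union-bound scheme of [3], [4]. The combinatorial estimate that [4] singled out as the obstacle to higher orders is replaced by a variance argument that is uniform in the order. The lower bound needs a different approach from [3], [4], because revealing all labels but one gives away too much. We simulate the hypergraph from a smoothed model at a small cost in information, and show that the smoothed model leaves more entropy than this cost.

## II. PROBLEM FORMULATION

**Notations:** Logarithms are natural. As in [4], $f\asymp g$ means $f/g\to1$. We write $d_H$ for Hamming distance, $H_b$ for binary entropy, $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{MI}$ for mutual information, and
$$I(x,y)\triangleq-2\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big).$$
A *histogram* is a vector $h\in\mathbb Z_{\ge0}^K$. We put $|h|\triangleq\sum_ch_c$ and $\binom{n'}{h}\triangleq\prod_c\binom{n'}{h_c}$, and $\mathbf 1_c$ is the $c$-th unit vector. The histogram of $\sigma$ on a set $\mathsf e$ is $h_\sigma(\mathsf e)$.

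### A. Hypergraph Model

A model assigns a probability $\theta(h)$ to every histogram with $2\le|h|\le D$. It is homogeneous, meaning that $\theta(h)$ is unchanged when the coordinates of $h$ are permuted. Under the assignment $\sigma$ we observe independent variables
$$A_{\mathsf e}\sim\mathrm{Ber}\big(\theta(h_\sigma(\mathsf e))\big),\qquad \mathsf e\subseteq[n],\quad 2\le|\mathsf e|\le D,$$
with joint law $P_\sigma$. An order is omitted by setting its probabilities to zero. The parameter space is that of [4]:
$$\Theta^0\triangleq\big\{\sigma:[n]\to[K]\ \big|\ (1-\eta)n'\le|\sigma^{-1}(c)|\le(1+\eta)n'\ \ \forall c\big\}.$$
All of $K\ge2$, $D$, $\theta$ and $\eta$ may depend on $n$. Throughout we assume:

- **(A1)** $\eta\ge1/n'$ and $\eta D\to0$.
- **(A2)** $\theta(h)\le1-c_0$ for all $h$, where $c_0\in(0,1)$ is a constant.

For bounded $D$, (A1) is the assumption of [4]. It can be met for any $D=o(n')$. Constants may depend on $c_0$. Let $\rho\in[1,\infty]$ be the smallest number such that $\theta(h)\le\rho\,\theta(h')$ whenever $|h|=|h'|$, with $\rho=\infty$ if no finite number works.

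### B. Performance Measure

Let $\mathrm{dist}(\sigma,\tau)\triangleq\min_\pi d_H(\sigma,\pi\circ\tau)$, where $\pi$ ranges over permutations of $[K]$. The mis-match ratio is $\ell\triangleq\mathrm{dist}/n$, and the minimax risk is
$$\mathrm R^*\triangleq\inf_{\hat\sigma}\sup_{\sigma\in\Theta^0}\mathbb E_\sigma\,\ell(\sigma,\hat\sigma).$$
As in [4], the estimator may use $\theta$.

### C. Levels and the Information Curve

The exponent of the single-node test is
$$E\triangleq\sum_{d=2}^DE_d,\qquad E_d\triangleq\frac12\sum_{|h|=d-1}\binom{n'}{h}\,I\big(\theta(h+\mathbf 1_1),\theta(h+\mathbf 1_2)\big).$$
For example, $E_3=\binom{n'}2I(p,q)+(K-2)(n')^2I(q,r)$.

Let $N\triangleq\lceil(1-\eta)n'\rceil$. Take a reference set $W$ of $KN$ nodes, with an assignment $\sigma_*$ that has $N$ nodes in each community. Permutations of $W$ act on real vectors indexed by the $d$-subsets of $W$, and $\|\cdot\|$ is the Euclidean norm. With $(ab)$ denoting a transposition, put
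$$\Lambda\triangleq\frac1{|W|}\sum_{\{a,b\}\subseteq W}\big(\mathrm{Id}-(ab)\big).$$

**Fact** (Johnson scheme; see [13], [14])**:** *For $2d\le|W|$, the space of these vectors is an orthogonal sum $V_{d,0}\oplus\dots\oplus V_{d,d}$ of permutation-invariant subspaces, where $V_{d,0}$ consists of the constants. On $V_{d,k}$, the operator $\Lambda$ is multiplication by $\lambda_k=k(|W|+1-k)/|W|\in[k/2,k]$. There is a linear isometry $V_{d,k}\to V_{k,k}$ that commutes with all permutations.*

Call $v$ *symmetric* if it is invariant under every permutation that maps communities of $\sigma_*$ onto communities. Equivalently, $v(\mathsf e)$ is a function of $h_{\sigma_*}(\mathsf e)$ that is invariant under permuting coordinates. For such $v$ define
$$s(v)\triangleq\tfrac14\|v-(ab)v\|^2,\qquad\sigma_*(a)\ne\sigma_*(b).$$
This does not depend on the choice of $a,b$. Summing over the $K(K-1)N^2/2$ choices gives $\langle v,\Lambda v\rangle=(K-1)N\,s(v)$.

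Let $f_d(\mathsf e)\triangleq\arcsin\sqrt{\theta(h_{\sigma_*}(\mathsf e))}$ for $|\mathsf e|=d$, and let $f_{d,k}$ be the projection of $f_d$ onto $V_{d,k}$. These vectors are symmetric, and $s(f_d)=\sum_{k\ge1}s(f_{d,k})$ by orthogonality. The share of level $k$ is $\nu_{d,k}\triangleq s(f_{d,k})/s(f_d)$. Orders with $s(f_d)=0$ have $E_d=0$ and are ignored. The *information curve* is
$$J(t)\triangleq\sum_{d=2}^DE_d\sum_{k=1}^d\nu_{d,k}\min\Big\{1,\frac{e^t}k\Big\},\qquad t\ge0 .$$
It is continuous and nondecreasing, with $J(0)\ge\sum_dE_d/d$ and $J(t)=E$ for $t\ge\log D$. For $\alpha>0$ let
$$T_\alpha\triangleq\min\{t\ge0\mid J(t)=\alpha t\}.$$
Then $J(0)/\alpha\le T_\alpha\le E/\alpha$, and $J(t)>\alpha t$ on $[0,T_\alpha)$.

We will use the following comparisons, which are proved in Appendix C.

**Lemma 2.1:** *The following hold uniformly in $d$ and $h$.*

1. *If $|n_c-n'|\le2\eta n'$ for all $c$ and $|h|\le D$, then $\prod_c\binom{n_c}{h_c}=(1+o(1))\binom{n'}h$.*
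2. *There is a constant $c>0$ such that $cE_d\le s(f_d)\le E_d$. Moreover, $\|f_{d,k}\|^2\le2nE_d\nu_{d,k}/k$ for $k\ge1$.*
3. *If $\sum_ds(f_d)/d\le\sqrt{n'}$, and in particular if $J(0)\le\sqrt{n'}$, then $s(f_d)=(1-o(1))E_d$.*

## III. MAIN RESULTS

### A. Contributions

**Main Theorem:** *Suppose that*
$$J(0)/\log K\to\infty\tag{1}$$
*and*
$$\log\log(e\rho)=o(J(0)).\tag{2}$$
*Then for every fixed $\epsilon\in(0,1)$ and all large $n$,*
$$\exp(-T_{1-\epsilon})\le\mathrm R^*\le\exp(-T_{1+\epsilon}).\tag{3}$$

In particular, $\log\mathrm R^*\asymp-T_1$ whenever $\lim_{\epsilon\downarrow0}\limsup_nT_{1-\epsilon}/T_{1+\epsilon}=1$. Passing from $T_1$ to $T_{1\pm\epsilon}$ amounts to dividing every $E_d$ by $1\pm\epsilon$, so (3) also locates the jumps of the exponent. Condition (2) allows any bounded ratio $\rho$, and even $\rho=\exp(J(0)^C)$ for any constant $C$.

The two halves of (3) hold under weaker hypotheses.

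**Theorem 3.1:** *Assume (1) and fix $\epsilon\in(0,1)$. If (2) holds or $T_{1-\epsilon}\ge\log D$, then $\mathrm R^*\ge\exp(-T_{1-\epsilon})$ for large $n$.*

The proof, in Section IV, damps the levels above $\exp(T_{1-\epsilon})$. The remaining levels leave many nodes ambiguous, and the damped part carries too little information to resolve them.

**Theorem 3.2:** *Assume (1) and fix $\epsilon\in(0,1)$. For large $n$, the estimator $\hat\sigma_{\rm MLE}\in\arg\max_{\tau\in\Theta^0}P_\tau(A)$ has risk at most $\exp(-T_{1+\epsilon})$ at every $\sigma\in\Theta^0$.*

The proof is in Section V. A competitor that misplaces a fraction $e^{-t}$ of the nodes is penalized by roughly $J(t)$ per misplaced node. The entropy of such competitors is roughly $t$ per misplaced node.

For bounded $\rho$, condition (1) is nearly necessary in every model. The following is proved in Appendix C.

**Proposition 3.1:** *There is a constant $c>0$ such that, if $\rho<\infty$ and $J(0)\log(e\rho)\le c\log K$, then $\mathrm R^*\ge1/20$ for large $n$.*

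### B. Improvements over the Bounded-Order Theory

**Corollary 3.1:** *If $E/(D\log K)\to\infty$, then $\log\mathrm R^*\asymp-E$, with no condition on $\rho$.*

*Proof:* On $[0,\log D]$ we have $J(t)\ge(E/D)e^t>2t$. Hence (1) holds, and $T_\alpha=E/\alpha\ge\log D$ for $\alpha\in(0,2)$. Apply Theorems 3.1 and 3.2. ∎

For 3-uniform hypergraphs this is the main theorem of [4], under (A2). For fixed $d$ it gives the minimax exponent of [5] with $\log K$ in place of $K^d\log K$ and without the regularity conditions, though not by an efficient algorithm.

*Remark.* An assumption such as (A2) is needed even for $d=3$, although [4] does not state one. Take $n=K^2$, $q=1-p=e^{-n^3}$ and $r=\frac12$. Let $\sigma$ and $\tau$ be the rows and the columns of a $K\times K$ grid. For each triple, its two probabilities are equal or one of them is $\frac12$. Since $I(x,\frac12)\le\log2$, the two-point bound gives $\mathrm R^*\ge e^{-O(n^3)}$, whereas $E$ is of order $n^4$.

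The curve is explicit for the *planted partition model*. There, a hyperedge of order $d$ has probability $p_d$ if it lies inside one community and $q_d$ otherwise.

**Corollary 3.2:** *In the planted partition model, the Main Theorem holds with $J$ replaced by*
$$J^\circ(t)=\sum_{d=2}^D\binom{n'}{d-1}I(p_d,q_d)\min\Big\{1,\frac{e^t}d\Big\}.$$

*Proof:* Here $E_d=\binom{n'}{d-1}I(p_d,q_d)$, and $f_d$ is an affine function of the indicator $\chi$ of the $d$-sets that lie inside a community. Each such set is taken out of this family by exactly $d(K-1)N$ transpositions. Hence $\langle\chi,\Lambda\chi\rangle=d(1-1/K)\|\chi\|^2$, and
$$\sum_k\frac{\nu_{d,k}}k\le\sum_k\frac{\nu_{d,k}}{\lambda_k}\le\frac{\|\chi\|^2}{\langle\chi,\Lambda\chi\rangle}\le\frac2d .$$
Together with $k\le d$, this gives $J^\circ(t)\le J(t)\le J^\circ(t+\log2)$. The first roots $T^\circ_\alpha$ for $J^\circ$ diverge, so $T^\circ_\alpha\le T_\alpha\le T^\circ_{\alpha'}$ for fixed $\alpha'<\alpha$ and large $n$. ∎

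*Example.* Let $K$ and $\rho$ be bounded, and keep only the orders $2$ and $D=\lfloor\sqrt n\rfloor$. Choose $E_2=a\log D$ and $E_D=D^b$, with constants $a>0$ and $0<b<1$. For $t\ge\log2$,
$$J^\circ(t)=a\log D+D^b\min\{1,e^t/D\}.$$
If $a+b<1$, the second term is negligible near $t=a\log D$, and the first crossing occurs there. If $a+b>1$, the second term is already a power of $D$ at that point, and there is no crossing before $\log D$. Therefore
$$-\log\mathrm R^*\asymp\begin{cases}a\log D,&a+b<1,\\ D^b,&a+b>1.\end{cases}$$
In both cases $E\asymp n^{b/2}$. In the first case the single-node formula predicts a risk of $\exp(-(1+o(1))n^{b/2})$, while the true risk is $n^{-a/2+o(1)}$.

### C. Implications to Exact Recovery

Define the threshold variable $\Gamma_n\triangleq\min_{0<t\le\log n}J(t)/t$.

**Theorem 3.3:** *Assume (1).*

1. *If $\liminf\Gamma_n>1$, then $\inf_{\sigma\in\Theta^0}P_\sigma\{\ell(\sigma,\hat\sigma_{\rm MLE})=0\}\to1$.*
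2. *If $\limsup\Gamma_n<1$, (2) holds, and $D\log n=o(n')$, then $\inf_{\sigma\in\Theta^0}P_\sigma\{\ell(\sigma,\hat\sigma)=0\}\to0$ for every estimator $\hat\sigma$.*

The proof is in Appendix C. For bounded $D$ the threshold is the familiar $E/\log n=1$. In the example with $a+b<1$, exact recovery is impossible although $E/\log n\to\infty$.

## IV. MINIMAX LOWER BOUND

In this section we assume the hypotheses of Theorem 3.1 and write $T=T_{1-\epsilon}$. Since $T\ge J(0)$, we have $T\to\infty$ and $K=e^{o(T)}$.

We first choose a sub-parameter space. Fix $\sigma^\circ$ with all community sizes in $\{n',n'+1\}$ and with community 2 of size $n'$. Let $b=\lfloor n'/5\rfloor$, and let $U$ consist of $b+1$ nodes of community 1 and $b$ nodes of community 2. Define $\Theta^L$ as the set of assignments that agree with $\sigma^\circ$ outside $U$, take values in $\{1,2\}$ on $U$, and take the value 1 there $b$ or $b+1$ times. By (A1), $\Theta^L\subseteq\Theta^0$.

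A nontrivial relabeling creates at least $n'-|U|\ge|U|$ disagreements outside $U$. Hence $\mathrm{dist}=d_H$ on $\Theta^L$.

Call $i\in U$ *movable* in $\sigma$ if switching its label gives an assignment $\sigma^i\in\Theta^L$. Each $\sigma\in\Theta^L$ has exactly $b+1$ movable nodes. The passage from global to local uses a form of Han's inequality [15].

**Lemma 4.1:** *For a nonnegative measure $\mu$ on $\Theta^L$ with total mass $|\mu|>0$,*
$$|\mu|\,H(\mu/|\mu|)\ge\frac12\sum_\sigma\sum_{i\text{ movable}}\min\{\mu(\sigma),\mu(\sigma^i)\}.$$

*Proof:* The chain rule gives $H(\sigma)\ge\sum_{i\in U}H(\sigma(i)\mid\sigma(j),j\ne i)$. Apply $H_b(x)\ge\min\{x,1-x\}$ to each conditional law. ∎

The next lemma bounds the cost of correcting the probability of one hyperedge.

**Lemma 4.2:** *Fix $\beta\in(0,c_0/2]$. Let $a>0$, let $x,y\in[a,\min\{\rho a,1-c_0\}]$, and put $y'=(y-\beta a)/(1-\beta)$. Let $\mathsf M$ be the channel that, with probability $\beta$, replaces its input bit by an independent $\mathrm{Ber}(a)$ bit. It maps $\mathrm{Ber}(y')$ to $\mathrm{Ber}(y)$. There is a channel $\mathsf M'$ that maps $\mathrm{Ber}(y')$ to $\mathrm{Ber}(x)$ and satisfies*
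$$\mathrm{KL}\big(\mathsf M'\,\|\,\mathsf M\mid\mathrm{Ber}(y')\big)\le C_\beta\log(e\rho)\,(\sqrt x-\sqrt y)^2 .$$

We use it to simulate the hypergraph from a model whose single-node exponent is below $T$.

**Lemma 4.3:** *For large $n$ there is a homogeneous model $\theta'\le1-c_0/2$, with laws $P'_\sigma$ and single-node exponent $E'\le(1-\epsilon/2)T$, that has the following property. There are channels $\mathsf M_\sigma$ that map $A'\sim P'_\sigma$ to $A\sim P_\sigma$, and a channel $\mathsf M$ that does not depend on $\sigma$, such that*
$$\max_{\sigma\in\Theta^0}\mathrm{KL}(\mathsf M_\sigma\,\|\,\mathsf M\mid P'_\sigma)\le ne^{-(1-o(1))T}.$$

In the new model we analyze the single-node test by exponential tilting, as in [16]. For $\sigma\in\Theta^L$ and movable $i$, put
$$e^{-B'}=\sum_{A'}\sqrt{P'_\sigma P'_{\sigma^i}},\qquad Q_i=e^{B'}\sqrt{P'_\sigma P'_{\sigma^i}},\qquad Z_i=\log\frac{P'_{\sigma^i}}{P'_\sigma}.$$
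The community sizes with $i$ removed are the same for all such pairs $(\sigma,i)$, so $B'$ does not depend on the pair.

**Lemma 4.4:** *Uniformly in $(\sigma,i)$, we have $B'=(1+o(1))E'$ and $\mathbb E_{Q_i}|Z_i|=o(T)$.*

Lemmas 4.2–4.4 are proved in Appendix A.

*Proof of Theorem 3.1:* Draw $\sigma$ uniformly from $\Theta^L$, then $A'\sim P'_\sigma$, and then $A$ through $\mathsf M_\sigma$. By Jensen's inequality and Lemma 4.4,
$$\sum_{A'}\min\{P'_\sigma,P'_{\sigma^i}\}=e^{-B'}\,\mathbb E_{Q_i}e^{-|Z_i|/2}\ge e^{-(1-\epsilon/2+o(1))T}.$$
Apply Lemma 4.1 to $\mu(\sigma)=P'_\sigma(A')/|\Theta^L|$ and sum over $A'$. This gives
$$H(\sigma\mid A')\ge\frac{b+1}2\,e^{-(1-\epsilon/2+o(1))T}.$$
Conditional mutual information is at most the average divergence from any fixed channel. So Lemma 4.3 gives $\mathrm{MI}(\sigma;A\mid A')\le ne^{-(1-o(1))T}$. Since $n/|U|=O(K)=e^{o(T)}$, for large $n$ we obtain
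$$H(\sigma\mid A)\ge H(\sigma\mid A')-\mathrm{MI}(\sigma;A\mid A')\ge|U|\,e^{-(1-\epsilon/3)T}.\tag{4}$$

Given an estimator $\hat\sigma$, let $\tilde\sigma$ be a point of $\Theta^L$ nearest to it in $\mathrm{dist}$. Then $d_H(\sigma,\tilde\sigma)\le2\,\mathrm{dist}(\sigma,\hat\sigma)$. Put $\zeta=\mathbb E\,d_H(\sigma,\tilde\sigma)/|U|$. Fano's inequality for each node, together with concavity, gives
$$H(\sigma\mid A)\le|U|H_b(\zeta)\le|U|\,\zeta\log(e/\zeta).$$
By (4), $\zeta\ge e^{-(1-\epsilon/4)T}$ for large $n$. The Bayes risk of $\hat\sigma$ is therefore at least $\zeta|U|/(2n)\ge e^{-T}$. ∎

## V. MINIMAX UPPER BOUND

For two assignments let
$$B(\sigma,\tau)\triangleq\frac12\sum_{\mathsf e}I\big(\theta(h_\sigma(\mathsf e)),\theta(h_\tau(\mathsf e))\big).$$
Let $B_m$ be its minimum over pairs in $\Theta^0$ with $\mathrm{dist}(\sigma,\tau)=m$. The Chernoff bound gives $P_\sigma\{P_\tau(A)\ge P_\sigma(A)\}\le e^{-B(\sigma,\tau)}$. Counting competitors up to relabeling, as in [3], we get
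$$\mathsf P_m\triangleq P_\sigma\{\mathrm{dist}(\sigma,\hat\sigma_{\rm MLE})=m\}\le\binom nmK^me^{-B_m}.\tag{5}$$

To bound $B_m$ we shuffle $\sigma$ by permutations that fix $\tau$. The distance to $\tau$ does not change, so its square is at least the variance of the shuffle. The next lemma bounds this variance one level at a time. Its first bound uses the standard fact that a function of degree $k$ has total influence at most $k$ times its variance [17].

**Lemma 5.1:** *Let $v\in V_{d,k}$ be symmetric, with $k\ge1$. Let $G_1,\dots,G_M\subseteq W$ be disjoint blocks of size $L\ge2$. Suppose that on each block $\sigma_*$ takes one value $L-1$ times and another value once. If $y\in V_{d,k}$ is invariant under all permutations within blocks, then*
$$\tfrac12\|v-y\|^2\ge s(v)\max\Big\{\Big(1-\frac1L\Big)\frac Mk,\ \Big(1-\frac1L\Big)^2\min\Big\{M,\frac N{kL^2}\Big\}\Big\}.$$

Summing over levels gives the replacement for Lemma 5.2 of [4].

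**Lemma 5.2:** *Fix an integer $L\ge4$ and put $u_m\triangleq\log\frac N{mL^2}$. There is a constant $c_1>0$ such that the following hold for large $n$ and all $m\ge1$.*

1. *$B_m\ge c_1\max\{mJ(0),\ E\min\{m,N/D\}\}$.*
2. *$B_m\ge\big(1-2D(\eta+m/n')\big)mE$.*
3. *$B_m\ge(1-3/L)\,mJ(u_m)$ whenever $u_m\ge c_1J(0)/4$.*

Both lemmas are proved in Appendix B. Now write $T=T_{1+\epsilon}$, and fix $L$ such that $(1-3/L)(1+\epsilon)\ge1+\epsilon/2$.

**Lemma 5.3:** *Under (1), there is a constant $\gamma=\gamma(\epsilon)>0$ such that $\mathsf P_m\le e^{-\gamma B_m}$ for large $n$ and all $m>ne^{-T}$.*

*Proof:* The logarithm of the count in (5) is at most $m(u_m+w)$, where
$$w=\log(enKL^2/N)=O(\log K)=o(J(0)).$$
If $u_m<c_1J(0)/4$, part 1 of Lemma 5.2 gives $m(u_m+w)\le B_m/2$.

Otherwise $w=o(u_m)$. Also $0<u_m\le\log(n/m)<T$, so $J(u_m)>(1+\epsilon)u_m$. Part 3 then gives
$$B_m\ge(1+\epsilon/2)mu_m\ge(1+\epsilon/4)\,m(u_m+w).$$
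In both cases the claim follows from (5). ∎

*Proof of Theorem 3.2:* The risk is at most $e^{-T}+\sum_{m>ne^{-T}}\frac mn\mathsf P_m$. We consider two cases.

*1) Case $T\le\log n$.* By Lemmas 5.2 and 5.3, the sum is at most
$$\frac1n\sum_{m\ge1}me^{-\gamma c_1mJ(0)}=o(1/n)=o(e^{-T}).$$

*2) Case $T>\log n$.* Recall that $E\ge(1+\epsilon)T$, and let $m_1=\lceil2/(\gamma c_1)\rceil$. Since $N/D\to\infty$, part 1 of Lemma 5.2 gives $\gamma B_m\ge2E$ for all $m\ge m_1$. These terms contribute at most $ne^{-2E}\le e^{-T}$.

For $m<m_1$, part 2 gives $B_m\ge(1-o(1))mE\ge m(T+\log K)$. By (5), each such term is at most $n^{m-1}e^{-mT}\le e^{-T}$.

Thus the risk is at most $C_\epsilon\exp(-T_{1+\epsilon})$. To remove the constant, apply this bound with $\epsilon/2$. Monotonicity of $J$ gives $(1+\epsilon/2)T_{1+\epsilon/2}\ge(1+\epsilon)T_{1+\epsilon}$, so $T_{1+\epsilon/2}-T_{1+\epsilon}\to\infty$. ∎

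## VI. EXTENSIONS

Three questions are not settled here.

- *Extreme probability ratios:* Theorem 3.2 does not use (2). We do not know the exponent when (2) fails and the first fixed point lies below $\log D$.
- *Unbalanced communities:* If $\eta D$ does not tend to zero, the numbers of hyperedges of each type depend on the community sizes to first order. A single curve may then not suffice.
- *Efficient algorithms:* Our upper bound uses exhaustive maximum likelihood. We make no claim that $T_1$ is attainable in polynomial time.

## APPENDIX A: PROOF OF AUXILIARY RESULTS IN LOWER BOUND

### A. Proof of Lemma 4.2

Since $a\le y\le1-c_0$ and $\beta\le c_0/2$,
$$y\le y'\le2y,\qquad1-y'\ge1-y-\beta\ge(1-y)(1-\beta/c_0)\ge c_0/2.\tag{6}$$
Both $\mathsf M(0|1)=\beta(1-a)$ and $\mathsf M(1|1)$ are at least $\beta c_0$. So the joint law of input and output under $\mathsf M$ gives mass at least $\beta c_0y$ to each of $(1,0)$ and $(1,1)$.

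*1) Case $|x-y|\le\beta c_0y$.* Define $\mathsf M'$ by moving the signed mass $x-y$ from $(1,0)$ to $(1,1)$. The input law is unchanged and the output law becomes $\mathrm{Ber}(x)$. Bounding KL by $\chi^2$ and using $x\le2y$, the divergence is at most
$$\frac{2(x-y)^2}{\beta c_0y}\le\frac{12}{\beta c_0}(\sqrt x-\sqrt y)^2 .$$

*2) Case $|x-y|>\beta c_0y$.* Let $\mathsf M'$ output an independent $\mathrm{Ber}(x)$ bit. Input 1 contributes at most $2y\log\frac1{\beta c_0}$ to the divergence. Since $\beta a\le x\le\rho a$, input 0 contributes at most $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(\beta a))\le x\log(\rho/\beta)$.

In this case $x+y\le(1+\frac2{\beta c_0})|x-y|$. Together with $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$, this gives $x+y\le C_\beta(\sqrt x-\sqrt y)^2$, and the claim follows. ∎

### B. Proof of Lemma 4.3

If $T\ge\log D$, then $E=J(T)=(1-\epsilon)T$. We take $\theta'=\theta$ and let all channels be the identity.

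Now let $T<\log D$, so that (2) is assumed and $\rho<\infty$. Let $a_d=\min_{|h|=d}\theta(h)$. If $a_d=0$, then order $d$ is absent and we leave it unchanged.

*Smoothing.* Put $\delta=e^{-T}$ and $g_d=e^{-\delta\Lambda}f_d$. The operator $e^{-\delta\Lambda}$ is a convex combination of permutations and commutes with all permutations. Hence $g_d$ is symmetric, and its entries lie between the smallest and largest entries of $f_d$. We also regard $f_d$ and $g_d$ as functions of the histogram.

Using $2\lambda_k\ge k$ and $e^{-x}\le\min\{1,1/x\}$,
$$\sum_ds(g_d)=\sum_{d,k}e^{-2\delta\lambda_k}s(f_{d,k})\le\sum_{d,k}E_d\nu_{d,k}\min\Big\{1,\frac1{\delta k}\Big\}=J(T).\tag{7}$$
Using $(1-e^{-\delta\lambda_k})^2\le\min\{1,\delta k\}$ and part 2 of Lemma 2.1,
$$\sum_d\|f_d-g_d\|^2\le2n\sum_{d,k}E_d\nu_{d,k}\min\{1/k,\delta\}=2n\delta J(T).\tag{8}$$

*The model $\theta'$.* For $|h|=d$ let $y=\sin^2g_d(h)$ and $\theta'(h)=y'=(y-\beta a_d)/(1-\beta)$. By (6), $\theta'\le1-c_0/2$. Again by (6), on the relevant interval the map $\arcsin\sqrt y\mapsto\arcsin\sqrt{y'}$ has squared derivative
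$$\frac{y(1-y)}{(1-\beta)^2\,y'(1-y')}\le\frac1{(1-\beta)^2(1-\beta/c_0)}.$$
Fix $\beta$ so small that the right side is at most $1+\epsilon/4$. By (7), the vectors $f'_d$ of the model $\theta'$ satisfy
$$\sum_ds(f'_d)\le(1+\epsilon/4)J(T)\le(1-3\epsilon/4)T .$$
This is less than $\log D\le\sqrt{n'}$. Part 3 of Lemma 2.1, applied to $\theta'$, gives $E'\le(1-\epsilon/2)T$ for large $n$.

*The channels.* Apply Lemma 4.2 independently to each hyperedge, with $x=\theta(h_\sigma(\mathsf e))$, $y=\sin^2g_d(h_\sigma(\mathsf e))$ and $a=a_d$. The reference channel depends only on $|\mathsf e|$. Since the sine is 1-Lipschitz, the total divergence is at most
$$C_\beta\log(e\rho)\sum_d\sum_{|\mathsf e|=d}\big(f_d(h_\sigma(\mathsf e))-g_d(h_\sigma(\mathsf e))\big)^2 .$$
The terms are nonnegative. So by part 1 of Lemma 2.1, the double sum is $1+o(1)$ times the left side of (8). The divergence is thus $O(nTe^{-T}\log(e\rho))$, and $\log(e\rho)=e^{o(T)}$ by (2). ∎

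### C. Proof of Lemma 4.4

Only hyperedges $\mathsf e\ni i$ matter. If $\mathsf e\setminus\{i\}$ has histogram $h$, write $I_{\mathsf e,i}=I(\theta'(h+\mathbf 1_1),\theta'(h+\mathbf 1_2))$. By Lemma 2.1 there are $(1+o(1))\binom{n'}h$ such hyperedges. Hence $B'=\frac12\sum_{\mathsf e\ni i}I_{\mathsf e,i}=(1+o(1))E'$.

Under $Q_i$, the variable $Z_i$ is a sum of independent finite terms $Z_{\mathsf e}$, and $\mathbb E_{Q_i}e^{\pm Z_{\mathsf e}/2}\le e^{I_{\mathsf e,i}/2}$. Jensen's inequality gives $|\mathbb E_{Q_i}Z_{\mathsf e}|\le I_{\mathsf e,i}$. Since $\cosh(z/2)\ge1+z^2/8$ and $I_{\mathsf e,i}$ is bounded, we also have $\mathbb E_{Q_i}Z_{\mathsf e}^2\le CI_{\mathsf e,i}$. So $\mathrm{Var}_{Q_i}Z_i=O(E')$.

Exchanging the first two coordinates of $h$ exchanges the two Bernoulli laws. This reverses the sign of $\mathbb E_{Q_i}Z_{\mathsf e}$ and preserves $\binom{n'}h$. The means therefore cancel up to the $1+o(1)$ factors in the counts, and $|\mathbb E_{Q_i}Z_i|=o(E')$. Since $E'\le T\to\infty$, we conclude that $\mathbb E_{Q_i}|Z_i|=o(T)$. ∎

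## APPENDIX B: PROOF OF AUXILIARY RESULTS IN UPPER BOUND

### A. Proof of Lemma 5.1

By the isometry in the Fact, we may assume $d=k$. Then $v(S)=\psi(h_{\sigma_*}(S))$ for some function $\psi$ and all $k$-sets $S$.

Let $o_j$ be the node of $G_j$ that has the exceptional label (either node if $L=2$). Choose $x_j\in G_j$ uniformly and independently, and put
$$\pi_x=\prod_j(o_j\,x_j),\qquad\sigma_x=\sigma_*\circ\pi_x,\qquad v_x=\pi_xv.$$
Then $v_x(S)=\psi(h_{\sigma_x}(S))$. Since $\pi_xy=y$,
$$\|v-y\|^2=\mathbb E\|v_x-y\|^2\ge\sum_S\mathrm{Var}\,v_x(S).\tag{9}$$

Let $x'$ be $x$ with coordinate $j$ resampled, and define
$$\mathrm{Inf}_j(S)=\tfrac12\mathbb E\big(v_x(S)-v_{x'}(S)\big)^2 .$$
This is an expected conditional variance, so $\mathrm{Inf}_j(S)\le\mathrm{Var}\,v_x(S)$.

With probability $1-1/L$ we have $x'_j\ne x_j$. In that case $\sigma_{x'}$ is obtained from $\sigma_x$ by exchanging the distinct labels of $x_j$ and $x'_j$, so $\|v_x-v_{x'}\|^2=4s(v)$. Hence
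$$\sum_S\mathrm{Inf}_j(S)=2(1-1/L)\,s(v).\tag{10}$$

*First bound.* A $k$-set meets at most $k$ blocks, and $\mathrm{Inf}_j(S)=0$ if $S$ misses $G_j$. So $\mathrm{Var}\,v_x(S)\ge\frac1k\sum_j\mathrm{Inf}_j(S)$. Combine this with (9) and (10).

*Second bound.* Run the construction with only $M'=\min\{M,\lceil N/(kL^2)\rceil\}$ of the blocks. Let $\mathcal S_j$ be the family of $k$-sets that meet $G_j$ and no other retained block. These families are disjoint, so (9) gives
$$\|v-y\|^2\ge\sum_{j=1}^{M'}\sum_{S\in\mathcal S_j}\mathrm{Inf}_j(S).$$

Fix $x$ and $x'$ with $x_j\ne x'_j$. A set that contributes to $\|v_x-v_{x'}\|^2$ has the form $R\cup\{x_j\}$ or $R\cup\{x'_j\}$, where $R$ is a $(k-1)$-subset of $W\setminus\{x_j,x'_j\}$. Its contribution depends only on $h_{\sigma_x}(R)$.

A uniformly random $R$ with a given histogram contains any given node with probability at most $(k-1)/(N-1)\le k/N$. It therefore meets another retained block with probability at most $(M'-1)Lk/N\le1/L$. Thus $\mathcal S_j$ carries at least a fraction $1-1/L$ of (10). Summing over $j$ proves the second bound. ∎

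### B. Proof of Lemma 5.2

Let $\sigma,\tau\in\Theta^0$ be at distance $m$. Take any $W\subseteq[n]$ with exactly $N$ nodes from each community of $\sigma$, and identify $\sigma|_W$ with $\sigma_*$. For $d$-sets $\mathsf e\subseteq W$ let $y_d(\mathsf e)=\arcsin\sqrt{\theta(h_\tau(\mathsf e))}$, with projections $y_{d,k}$. We have
$$I(\sin^2\phi,\sin^2\phi')=-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2.\tag{11}$$
Discarding the hyperedges not contained in $W$ gives
$$B(\sigma,\tau)\ge\frac12\sum_d\sum_{k\ge1}\|f_{d,k}-y_{d,k}\|^2.\tag{12}$$
If $\tau$ is constant on each of some blocks, then every $y_{d,k}$ is invariant under permutations within those blocks.

*Part 1.* Take a maximal family of disjoint pairs of nodes that $\tau$ puts together and $\sigma$ separates. Take a second maximal family with the roles of $\sigma$ and $\tau$ reversed. On the nodes covered by neither family, $\sigma$ and $\tau$ induce the same partition, so they agree there after relabeling. The two families thus cover at least $m$ nodes, and one of them has at least $m/4$ pairs. Since $B$ is symmetric, we may assume that it is the first.

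A uniformly random $W$ contains each of these pairs with probability at least $(\frac{1-\eta}{1+\eta})^2\ge\frac12$. So some $W$ contains $M\ge m/8$ of them. Use these pairs as blocks of size 2 in Lemma 5.1. By (12) and $s(f_{d,k})\ge cE_d\nu_{d,k}$,
$$B(\sigma,\tau)\ge c\sum_{d,k}E_d\nu_{d,k}\max\Big\{\frac m{16k},\ \frac14\min\Big\{\frac m8,\frac N{4k}\Big\}\Big\}.$$
This proves part 1 with $c_1=c/32$.

*Part 2.* Relabel $\tau$ so that $d_H(\sigma,\tau)=m$, and call a node *wrong* if $\sigma$ and $\tau$ differ there. Put $\xi=\eta+m/n'$. We may assume $2D\xi<1$.

Each community of $\sigma$ has at least $(1-\xi)n'$ correct nodes. For $0\le j<D\le n'/2$ we have $\frac{(1-\xi)n'-j}{n'-j}\ge1-2\xi$. Hence, for $|h|<D$, there are at least $(1-2D\xi)\binom{n'}h$ sets of correct nodes with histogram $h$.

By homogeneity, the hyperedges whose only wrong node is a given node $i$ contribute at least $(1-2D\xi)E$ to $B(\sigma,\tau)$. These families are disjoint for the $m$ choices of $i$.

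*Part 3.* If $u_m\ge\log D$, then $mD\le N/L^2$ and $J(u_m)=E$. The claim follows from part 2.

Otherwise $J(0)\le(4/c_1)\log D\le\sqrt{n'}$ for large $n$. Lemma 2.1 then gives $s(f_{d,k})=(1-o(1))E_d\nu_{d,k}$. Since $u_m\ge0$, we have $m\le N/L^2$, so we can choose $W$ to contain all wrong nodes.

Each community has at least $N-m\ge m(L-1)$ correct nodes in $W$. We can therefore form $m$ disjoint blocks, each consisting of a wrong node $i$ and $L-1$ correct nodes with label $\tau(i)$. The assignment $\tau$ is constant on each block. Lemma 5.1 and (12) give
$$B(\sigma,\tau)\ge(1-o(1))\Big(1-\frac1L\Big)^2\sum_{d,k}E_d\nu_{d,k}\min\Big\{m,\frac N{kL^2}\Big\}.$$
The sum equals $mJ(u_m)$. ∎

## APPENDIX C: PROOF OF THE REMAINING RESULTS

### A. Proof of Lemma 2.1

The ratio of the two sides in part 1 is a product of at most $D$ factors $(n_c-j)/(n'-j)$, with $j<D\le n'/2$. Each factor lies in $[1-4\eta,1+4\eta]$, and $\eta D\to0$.

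Let $\Delta_h=\arcsin\sqrt{\theta(h+\mathbf 1_1)}-\arcsin\sqrt{\theta(h+\mathbf 1_2)}$. Counting the sets that contain exactly one of the two exchanged nodes gives
$$s(f_d)=\frac12\sum_{|h|=d-1}N_h\Delta_h^2,\qquad N_h=\binom{N-1}{h_1}\binom{N-1}{h_2}\prod_{c\ge3}\binom N{h_c}.$$
By part 1, $(1-o(1))\binom{n'}h\le N_h\le\binom{n'}h$. By (A2), $|\Delta_h|$ is bounded away from $\pi/2$. So by (11), the corresponding divergence in $E_d$ lies between $\Delta_h^2$ and $(1+C\Delta_h^2)\Delta_h^2$. This gives $cE_d\le s(f_d)\le E_d$. The bound on $\|f_{d,k}\|^2$ follows from $\lambda_k\|f_{d,k}\|^2=(K-1)N\,s(f_{d,k})$.

Finally,
$$N_h\ge\binom{N-1}{d-1}=\frac dN\binom Nd\ge\frac{d(N-1)}2,$$
so $\Delta_h^2\le4s(f_d)/(d(N-1))$. Under the hypothesis of part 3 this tends to zero uniformly, which proves the claim. ∎

### B. Proof of Proposition 3.1

Fix community sizes in $\{n',n'+1\}$, and draw $\sigma$ uniformly among the assignments with these sizes. Let $\bar P$ be the law under which the hyperedges are independent and those of order $d$ have the constant probability $\sin^2f_{d,0}$.

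By Lemma 4.2 and data processing, $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le C\log(e\rho)(\sqrt x-\sqrt y)^2$ for the probabilities involved. Lemma 2.1 then gives
$$\mathrm{MI}(\sigma;A)\le\max_\sigma\mathrm{KL}(P_\sigma\|\bar P)\le2C\log(e\rho)\sum_d\sum_{k\ge1}\|f_{d,k}\|^2\le4CnJ(0)\log(e\rho).$$

The chosen sizes maximize the multinomial coefficient. So the prior has at least $K^n/\binom{n+K-1}{K-1}=K^ne^{-o(n)}$ points. A ball $\{\ell\le1/10\}$ has at most $K!\,e^{nH_b(1/10)}K^{n/10}$ points. Since $K=o(n)$ and $H_b(1/10)<0.33$, its prior mass is at most $K^{-n/3}$ for large $n$. Fano's inequality gives
$$\mathbb P\{\ell(\sigma,\hat\sigma)\le1/10\}\le\frac{\mathrm{MI}(\sigma;A)+\log2}{(n/3)\log K}.$$
For small $c$ the right side is at most $\frac12$, so the risk is at least $\frac1{20}$. ∎

### C. Proof of Theorem 3.3

For part 1, there is $\epsilon\in(0,1)$ with $T_{1+\epsilon}>\log n$ for large $n$. Lemmas 5.2 and 5.3 give
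$$\sum_{m\ge1}\mathsf P_m\le\sum_{m\ge1}e^{-\gamma c_1mJ(0)}\to0.$$

For part 2, fix $\epsilon$ with $T=T_{1-\epsilon}\le\log n$ for large $n$. Draw $(\sigma,A',A)$ as in the proof of Theorem 3.1.

*1) Many nodes are ambiguous given $A'$.* By Lemma 4.4 and Markov's inequality, there is $\kappa=o(T)$ with $Q_i\{|Z_i|\le\kappa\}\to1$ uniformly. Let $Y(\sigma,A')$ be the number of movable $i$ with $|Z_i|\le\kappa$. We bound $Y$ from below by the second moment method.

Condition on $\sigma$ and put $X_i=Q_i/P'_\sigma=e^{B'+Z_i/2}$. This is a product over $\mathsf e\ni i$ of independent factors, each with mean 1 and second moment at most $e^{I_{\mathsf e,i}}$. Among the hyperedges $\mathsf e\ni i$ with a given histogram, a fraction $O(D/n')$ contains a given node $j\ne i$. By Cauchy–Schwarz,
$$\mathbb EX_iX_j\le\exp\Big(\frac12\sum_{\mathsf e\ni i,j}(I_{\mathsf e,i}+I_{\mathsf e,j})\Big)=e^{O(DT/n')}=1+o(1).$$

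The variables $\tilde X_i=X_i\mathbb 1\{|Z_i|\le\kappa\}$ have mean $1-o(1)$. They are bounded by $e^{B'+\kappa/2}\le e^{(1-\epsilon/2+o(1))T}$. This bound is $o(b)$, because $b=ne^{-o(T)}$ and $T\le\log n$. Hence $\mathrm{Var}\sum_i\tilde X_i=o(b^2)$, and $\sum_i\tilde X_i\ge b/2$ with probability tending to one. On that event,
$$Y\ge y_0\triangleq\tfrac b2e^{-B'-\kappa/2}\ge ne^{-(1-\epsilon/2+o(1))T}.$$

*2) The truth has small posterior mass.* Let $\mu$ be the posterior of $\sigma$ given $A'$, and put $z=ne^{-(1-\epsilon/4)T}\ge e^{\epsilon T/4}$. Define
$$\mathcal A=\{\tau\mid\mu(\tau)\ge e^{-z}\},\qquad\mathcal A^+=\{\tau\mid\mu(\tau)\ge e^{-z-\kappa}\}.$$
If $\tau\in\mathcal A$ and $i$ is counted in $Y(\tau,A')$, then $\mu(\tau^i)\ge e^{-\kappa}\mu(\tau)$, so $\tau^i\in\mathcal A^+$. Lemma 4.1, applied to the restriction of $\mu$ to $\mathcal A^+$, gives
$$\tfrac12e^{-\kappa}\sum_{\tau\in\mathcal A}\mu(\tau)Y(\tau,A')\le z+\kappa,$$
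because $|\mathcal A^+|\le e^{z+\kappa}$. Therefore
$$\mathbb P\{\sigma\in\mathcal A,\ Y\ge y_0\}\le2e^\kappa(z+\kappa)/y_0\to0.$$
With step 1, this shows that $\mu(\sigma)<e^{-z}$ with probability tending to one.

*3) Observing $A$ does not resolve the ambiguity.* Let $\Xi=\log\frac{\mathsf M_\sigma(A|A')}{\mathsf M(A|A')}$. Since $\mathbb Ee^{-\Xi}\le1$, Lemma 4.3 gives
$$\mathbb E\max\{\Xi,0\}\le ne^{-(1-o(1))T}+1=o(z).$$
So $\Xi\le z/2$ with probability tending to one.

For each $A$, at most one point of $\Theta^L$ is at distance zero from $\hat\sigma(A)$. Hence
$$\mathbb P\{\ell(\sigma,\hat\sigma)=0,\ \mu(\sigma)<e^{-z},\ \Xi\le z/2\}\le\sum_{A',A}\mathbb P(A')\,e^{-z}e^{z/2}\,\mathsf M(A|A')=e^{-z/2}.$$
The average probability of exact recovery over $\Theta^L$ thus tends to zero, and so does its infimum over $\Theta^0$. ∎
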